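# Limit theorems for empirical product densities of ergodic point processes with finite entropy or smooth Palm measures

Claude

*Autonomous unpublished manuscript*

**Abstract** Asymptotic normality of kernel estimators of product densities is usually derived from mixing conditions of all orders. We derive it from the regularity of the conditional distribution of a few points given others. For every ergodic stationary point process with finite specific entropy and finite $\ell$th moments, the rescaled difference vectors of $\ell$-tuples near almost every argument converge to a Poisson process. This gives a central limit theorem when the effective sample size grows slowly enough, at a rate that necessarily depends on the process. Suppose instead that the Palm measures are smooth of order $s$ in total variation and that the contributing tuples rarely overlap. Then, under a sharp undersmoothing condition on the bandwidth, every limit law of the normalized estimator has the usual normal law as a convolution factor. In particular, the usual variance formula implies the central limit theorem. With more smoothness, bounded product densities and one fourth-order integrability condition, we obtain simultaneous confidence bands for the pair correlation function for a range of polynomial bandwidths.

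**Keywords** Product density estimators · pair correlation function · specific entropy · Palm measures · Poisson limit · simultaneous confidence bands

**Mathematics Subject Classification** 60G55 · 60F05 · 62M30 · 62G20

## 1 Introduction

Kernel estimators of product densities and of the pair correlation function (PCF) are standard tools for analysing a single large point pattern. Their asymptotic normality was studied by Jolivet [16] and proved for Poisson cluster processes by Heinrich [11]. Heinrich and Klein [12] established it for Brillinger-mixing point processes, under additional conditions on the cumulant measures of every order, and Biscio and Lavancier [2] applied this theory to determinantal processes. General central limit theorems (CLTs) for geometric statistics likewise rest on fast decay of correlations or on subcriticality, see [3, 8, 13].

In [12] the limiting variance involves only the function being estimated. For the second-order product density, its computation needs cumulants only up to order four. This suggests that mixing of all orders is not the source of the normal limit. We confirm this in three ways.

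* Theorem 3.1 gives a Poisson limit, at almost every argument, for every ergodic process with finite specific entropy and finite $\ell$th moments. Neither mixing nor smoothness is assumed. A CLT follows in a range of bandwidths that depends on the process.
* Theorem 4.2 treats the explicit range $b_n^D|W_n|\to\infty$, $b_n^{D+2s}|W_n|\to0$. Here $b_n$ is the bandwidth, $W_n$ the window, $D$ the dimension of the argument and $s$ the smoothness of the Palm measures. For ergodic processes with rare overlaps, the estimator splits into a smoother estimator and an asymptotically independent Gaussian term. This yields a necessary and sufficient condition for the CLT, which holds whenever the variance formula of [12] does. By Theorem 4.4 the range cannot be enlarged.
* Theorem 5.1 gives a Gumbel limit for the maximal deviation of the empirical PCF. It requires smooth Palm measures and bounded product densities, but its only assumption on the decay of dependence is of order four.

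The smoothness conditions hold for Lennard-Jones systems at every temperature and activity, for determinantal processes with smooth kernels, for Cox processes with smooth intensities, and for processes observed with smooth measurement errors. The appendix gives the precise assumptions. We do not claim that these conditions follow from Brillinger mixing, so our theorems do not contain those of [12].

Several of the methods have precedents. Poisson limits for inter-point distances are classical for independent points [18, 19], and we use the conditional intensity method of Durrett and Resnick [9]. Wu and Mielniczuk [21] split the density estimator of a linear time series into a martingale and a smooth remainder. CLTs without mixing are known for conditionally centred fields [7, 15]. Section 4 uses Bolthausen's form of Stein's method [4] with an approximate Stein coupling in the sense of [5], and Section 5 uses the smooth maximum of Chernozhukov, Chetverikov and Kato [6]. Frommer and Hanke [10] recently proved variance lower bounds for fixed second-order statistics of Gibbs and determinantal processes.

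We now fix the basic notation. Throughout, $\Psi\sim P$ is a simple stationary point process (PP) in $\mathbb R^d$ with intensity $\lambda$ and $\mathbb E\Psi^\ell([0,1]^d)<\infty$. We write $\rho_j$ for the Lebesgue density of its $j$th factorial moment measure, so that the reduced product density satisfies $\lambda\varrho^{(\ell)}(u)=\rho_\ell(o,u)$. Let $\Pi$ be the law of the unit rate Poisson process. The *specific entropy* is
$$H(P)=\sup_Q|Q|^{-1}H(P_Q\,|\,\Pi_Q),$$
where $Q$ runs over cubes, $P_Q$ is the law of $\Psi\cap Q$, and $H(\cdot|\cdot)$ is relative entropy. Balls are denoted by $B(t,\delta)$, and $\omega_d=|B(o,1)|$. We write $\|\cdot\|$ for the $L^2$-norm of a kernel and for the total variation norm of a measure. Positive constants $C,c$ may change from line to line.

Section 2 defines the estimators and lists the conditions. Sections 3, 4 and 5 prove the three groups of results, and the appendix treats the examples.

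## 2 Empirical product densities

A common notation covers all the estimators. A *motif* is an $\ell$-point set $\alpha$ with a *label* $u_\alpha$ in a bounded open set $U\subset\mathbb R^D$ and an *anchor* $w_\alpha\in\mathbb R^d$. There are two cases.

**(A) Product density of order $\ell\ge2$.** Let $D=d(\ell-1)$. The tuple $(x_1,\dots,x_\ell)$ has label $(x_2-x_1,\dots,x_\ell-x_1)$ and anchor $x_1$. We choose $U$ so that no $\ell$-point set has two orderings with label in $U$.

Arguments $t_1,\dots,t_q$ lie in such a set $U$ whenever the sets $\{o,t_{i,1},\dots,t_{i,\ell-1}\}$ have $\ell$ points each and none is a translate of another. For $\ell=2$ this means $t_i\neq o$ and $t_i\ne\pm t_j$ for $i\neq j$.

**(B) PCF.** Let $\ell=2$ and $D=1$, and let $U\subset(0,\infty)$ be an interval. The label of a pair is its distance, and its anchor is its midpoint.

Let $\mathcal M_n$ be the set of motifs of $\Psi$ anchored in $W_n$, and put $\Xi_n(f)=\sum_{\alpha\in\mathcal M_n}f(u_\alpha)$. If $\rho_\ell$ exists, then $\mathbb E\,\Xi_n(f)=|W_n|\int f\mu\,du$, where
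$$\mu(u)=\lambda\varrho^{(\ell)}(u)\ \text{ in (A)},\qquad \mu(r)=\tfrac12d\omega_dr^{d-1}\lambda^2g(r)\ \text{ in (B)}.$$
Here $g$ is the PCF, averaged over directions if $\Psi$ is not isotropic.

**Wbk.**

(i) The windows $W_n$ are convex and compact, with inradius tending to infinity.

(ii) $b_n\to0$ and $m_n:=b_n^D|W_n|\to\infty$.

(iii) The kernel $k:\mathbb R^D\to\mathbb R$ is bounded, has bounded support, and $\int k=1$.

We often omit the index $n$ from $b_n$ and $m_n$.

**Definition.** For $t\in U$ put
$$\hat\mu_n(t)=\frac1m\sum_{\alpha\in\mathcal M_n}k\Big(\frac{u_\alpha-t}{b}\Big),\qquad \Delta_n(t)=\sqrt m\,\big(\hat\mu_n(t)-\mathbb E\hat\mu_n(t)\big),\qquad \sigma^2(t)=\mu(t)\|k\|^2 .$$

In case (A), $\hat\mu_n$ is the estimator studied in [12]. In case (B), $\hat g_n(r)=2\hat\mu_n(r)/(d\omega_dr^{d-1})$ estimates $\lambda^2g(r)$. It differs from the PCF estimator of [12] in using midpoints and in dividing by $r^{d-1}$ outside the sum.

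The *Palm measures* $\nu_u$, $u\in U$, are defined by the disintegration
$$\mathbb E\sum_\alpha F(w_\alpha,u_\alpha,\Psi\setminus\alpha)=\int_{\mathbb R^d}\int_U\int F(w,u,\psi+w)\,\nu_u(d\psi)\,du\,dw .\tag{1}$$
Thus $\nu_u$ is $\mu(u)$ times the law of the remaining points, seen from a motif with label $u$. The following conditions are used from Section 4 on.

**P$(t,s)$.** Here $s>0$. There is a polynomial $T$ of degree less than $s$, whose coefficients are finite signed measures, such that a version of $(\nu_u)$ satisfies $\|\nu_{t+v}-T(v)\|\le C|v|^s$ for all small $v$.

**O$(t_1,\dots,t_q)$.** Let $N(\delta)=\bigcup_iB(t_i,\delta)$. Let $\Omega(\delta)$ be the expected number of pairs $(\alpha,\beta)$ of distinct intersecting motifs with $w_\alpha\in[0,1]^d$ and $u_\alpha,u_\beta\in N(\delta)$. Then $\Omega(\delta)=o(\delta^D)$ as $\delta\downarrow0$.

Condition **O** holds if $\rho_{\ell+1},\dots,\rho_{2\ell-1}$ are bounded. Indeed, given $\alpha$, a point of $\beta\setminus\alpha$ is confined to a set of volume $O(\delta)$, so $\Omega(\delta)=O(\delta^{D+1})$.

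## 3 Limit theorems for point processes of finite entropy

If $H(P)<\infty$, then $P_Q\ll\Pi_Q$ for every cube $Q$, so $\rho_\ell$ exists.

A simple sufficient condition for finite entropy is the *Ruelle bound* $\rho_j\le\xi^j$, $j\ge1$. Janossy densities are bounded by product densities, so this bound gives $dP_Q/d\Pi_Q\le e^{|Q|}\xi^{\Psi(Q)}$ and $H(P)\le1+\lambda\log\xi$. It holds for all stationary determinantal processes with Hermitian kernel, all stationary dependent thinnings of a Poisson process, and the tempered Gibbs measures of superstable, lower regular pair potentials [17].

**Theorem 3.1.** *Let $\Psi$ be ergodic with $H(P)<\infty$. There is a set $G\subset U$ of full Lebesgue measure with the following property. Let $(W_n)$ satisfy **Wbk**(i), let $b_n^D|W_n|\to\tau\in(0,\infty)$, and let $t_1,\dots,t_q\in G$ be distinct. Then the point processes*
$$\big\{(u_\alpha-t_i)/b_n:\ \alpha\in\mathcal M_n\big\},\qquad i=1,\dots,q,$$
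*converge jointly in distribution to independent Poisson processes on $\mathbb R^D$ with intensities $\tau\mu(t_i)$. The Laplace functionals converge for all bounded measurable $f_i\ge0$ with bounded support.*

*Proof.* *Step 1: conditional densities.* Fix an integer $L$ and put $Q_z=Lz+[0,L)^d$ and $X_z=(\Psi\cap Q_z)-Lz$ for $z\in\mathbb Z^d$. Let $\mathcal F_z$ be generated by the $X_y$ with $y$ lexicographically smaller than $z$.

For a set $J$ of predecessors of $o$, let $H_J$ be the expected relative entropy, with respect to $\Pi_{Q_o}$, of the conditional law of $X_o$ given $(X_y)_{y\in J}$. It is nonnegative and increases with $J$. For finite $J$, the chain rule in a cube of $N^d$ cells gives
$$(N^d-O(N^{d-1}))H_J\le N^dL^dH(P),$$
so $H_J\le L^dH(P)$. Relative entropy is continuous along increasing $\sigma$-algebras, so the bound extends to the set of all predecessors. Hence the conditional law of $X_z$ given $\mathcal F_z$ is almost surely absolutely continuous with respect to $\Pi_{Q_o}$.

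Let $\xi_z$ be the point process of labels of the motifs contained in $Q_z$. Under $\Pi$ it almost surely misses any given Lebesgue null set. Therefore $\mathbb E[\xi_z(\cdot)\mid\mathcal F_z]$ has a jointly measurable Lebesgue density $p_z(u)$, stationary in $z$. Motifs have bounded diameter, so $\mu_L:=\mathbb Ep_o$ satisfies
$$(1-C/L)\,\mu(t)\le L^{-d}\mu_L(t)\le\mu(t)\quad\text{for almost every }t.\tag{2}$$

*Step 2: three properties of almost every $t$.* First, Lebesgue's differentiation theorem for the Bochner integrable map $u\mapsto p_o(u)\in L^1(\mathbb P)$ gives
$$\int_{B(t,\delta)}\mathbb E|p_o(u)-p_o(t)|\,du=o(\delta^D).\tag{3}$$

Second, let $\mathcal I$ be the invariant $\sigma$-algebra of $(X_z)$ and put $\bar p(t)=\mathbb E[p_o(t)\mid\mathcal I]$. Since $\mathcal I\subset\mathcal F_o$ up to null sets, we have $\int_A\bar p\,du=\mathbb E[\xi_o(A)\mid\mathcal I]$ for Borel sets $A$. This is the limit of the spatial averages of $\xi_z(A)$. Counting all motifs anchored in $Q_z$ can only increase these averages, and their limit then becomes $L^d\int_A\mu\,du$ by ergodicity of $\Psi$. By Fubini's theorem, for almost every $t$,
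$$\bar p(t)\le L^d\mu(t)\quad\text{almost surely.}\tag{4}$$

Third, for almost every $t$ and every $t'\in U$,
$$\mathbb E\sum_{\alpha\subset X_o}1\{u_\alpha\in B(t,\delta)\}\,1\{u_\beta\in B(t',\delta)\text{ for some motif }\beta\subset X_o,\ \beta\ne\alpha\}=o(\delta^D).\tag{5}$$
To see this, disintegrate the Campbell measure of $(X_o,\alpha)$ with respect to $u_\alpha$ as $\mu_L(u)P_u\,du$. Let $\Pi_u$ be the corresponding laws for the Poisson process. Then $\mu_L(u)P_u\ll\Pi_u$ for almost every $u$.

For a ball $V$, let $E_V$ be the event that a motif other than $\alpha$ has its label in $V$. Take $t$ to be a Lebesgue point of $u\mapsto\mu_L(u)P_u(E_V)$ for every open ball $V$ with rational centre and radius. After division by $\delta^D$, the left side of (5) has upper limit at most $C\mu_L(t)P_t(E_V)$ for every such $V\ni t'$. Under $\Pi_t$ the points outside $\alpha$ form a Poisson process, and every other motif contains one of them. So almost surely no other motif has label exactly $t'$. Letting $V\downarrow\{t'\}$ proves (5).

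Let $G$ consist of the Lebesgue points of $\mu$ at which (2)–(5) hold for every $L$.

*Step 3: Laplace functionals.* Put
$$F_n(u)=\sum_if_i\Big(\frac{u-t_i}b\Big),\qquad c_i=\int(1-e^{-f_i}),\qquad A=\tau\sum_ic_i\mu(t_i).$$
For the cells $Q_z\subset W_n$, whose number is $(1+o(1))L^{-d}|W_n|$, let $Y_z=\xi_z(F_n)$ and $a_z=\mathbb E[1-e^{-Y_z}\mid\mathcal F_z]$. We have $1-e^{-Y_z}=\xi_z(1-e^{-F_n})$ unless two labels lie in the support of $F_n$. Thus (5) and (3) give
$$\mathbb E\Big|a_z-b^D\sum_ic_ip_z(t_i)\Big|=o(b^D).$$
By the mean ergodic theorem,
$$\sum_za_z\to A_L:=\tau L^{-d}\sum_ic_i\bar p(t_i)\quad\text{in }L^1 .$$
Also $\max_za_z\to0$ in probability, because the maximum of $N$ identically distributed integrable variables is $o_P(N)$. By (4) and (2), $A_L\le A$ and $\mathbb E(A-A_L)\le C/L$.

In lexicographic order, the partial products of $e^{-Y_z}/(1-a_z)$ form a martingale. Stop it just before the first cell at which $a_z>1/2$ or the running sum of the $a_z$ exceeds $A+1$. This rule is predictable. The stopped martingale has mean one and is bounded by $e^{2(A+1)}$, and the probability of stopping tends to zero. Hence $\mathbb E\exp(A_L-\sum_zY_z)\to1$, and
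$$\limsup_n\Big|\mathbb Ee^{-\sum_zY_z}-e^{-A}\Big|\le C/L .$$
Finally, $\Xi_n(F_n)-\sum_zY_z$ is nonnegative, and by (2) and (3) its mean is at most $C/L+o(1)$. Letting $L\to\infty$ gives $\mathbb Ee^{-\Xi_n(F_n)}\to e^{-A}$. □

**Corollary 3.2.** *Let $\Psi$, $(W_n)$ and $t_1,\dots,t_q$ be as in Theorem 3.1, and let $k$ satisfy **Wbk**(iii). There is a sequence $m_n^*\to\infty$ such that, for all bandwidths satisfying **Wbk**(ii) and $m_n\le m_n^*$,*
$$\big(\sqrt{m_n}\,(\hat\mu_n(t_i)-\mu(t_i))\big)_{i=1}^q\xrightarrow{d}\mathcal N\big(0,\operatorname{diag}(\sigma^2(t_i))\big).$$

*Proof.* Let $\mathcal L_{n,\tau}$ be the law of this vector when $m_n=\tau$. Let $\mathcal L_\tau$ be the law of the corresponding centred and scaled Poisson integrals of $k$. Theorem 3.1, applied to the positive and negative parts of $k$, gives $\mathcal L_{n,\tau_n}\to\mathcal L_\tau$ whenever $\tau_n\to\tau$.

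So the Prokhorov distance between $\mathcal L_{n,\tau}$ and $\mathcal L_\tau$ tends to zero uniformly on each interval $[1,j]$. It therefore does so uniformly on $[1,m_n^*]$ for some $m_n^*\to\infty$. As $\tau\to\infty$, $\mathcal L_\tau$ converges to the stated normal law. □

**Remark 3.3.** The entropy assumption cannot be omitted. Let $d=1$, and consider the points $10j+Y$ and $10j+Y+1+\{V+j\vartheta\}$, $j\in\mathbb Z$. Here $Y$ and $V$ are independent and uniform on $[0,10)$ and $[0,1)$, $\vartheta$ is the golden ratio, and braces denote fractional parts. This PP is ergodic, with $\mu=1/10$ on $U=(1,2)$. Its labels are at least $c/|W_n|$ apart, which excludes a Poisson limit.

**Remark 3.4.** No sequence $m_n\to\infty$ works for all processes in Corollary 3.2. Let $k\ge0$ and choose $n_j$ with $m_{n_j}\ge16^j$. Take the Cox process with intensity $\Lambda=2+\sum_{j\ge1}2^{-j}\epsilon_j$, where the independent fields $\epsilon_j$ assign independent signs to the cells of Poisson–Voronoi tessellations. It is ergodic and satisfies the Ruelle bound.

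Choose the $j$th tessellation so coarse that, with probability tending to one, a single cell covers all possible motifs anchored in $W_{n_j}$. Given $\Lambda$, the estimator has standard deviation $O(m_{n_j}^{-1/2})=O(4^{-j})$. Changing the sign of that cell moves its conditional mean by at least $c2^{-j}$. So at every $t$, no deterministic centring makes $\sqrt{m_n}\,\hat\mu_n(t)$ tight.

## 4 Central limit theorems under smoothness of the Palm measures

For a statistic $Y=Y(\Psi)$ write $Y^\alpha=Y(\Psi\setminus\alpha)$. The proofs rest on two identities. The first is
$$\Xi_n(f)-\Xi_n^\alpha(f)=\sum_{\beta\in\mathcal M_n,\ \beta\cap\alpha\ne\emptyset}f(u_\beta).\tag{6}$$
The second follows from (1): for bounded $K$ and $F$,
$$\mathbb E\sum_{\alpha\in\mathcal M_n}K(u_\alpha)F^\alpha=\int_{W_n}\int_UK(u)\,\nu_u\big(F(\cdot+w)\big)\,du\,dw .\tag{7}$$
If $K$ is concentrated near $t$ and annihilates polynomials of degree less than $s$, then **P**$(t,s)$ makes (7) small for every bounded $F$. This replaces the usual approximate independence of a summand and the distant summands.

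### 4.1 Consistency

**Proposition 4.1.** *Let $\Psi$ be ergodic and assume **Wbk**, **O**$(t)$ and **P**$(t,s)$ for some $s>0$. For every bounded $f$ with bounded support,*
$$\frac1m\sum_{\alpha\in\mathcal M_n}f\Big(\frac{u_\alpha-t}b\Big)\to\mu(t)\int f\quad\text{in }L^1.$$

*Proof.* The modulus $\omega(\delta)=\sup_{|v|\le\delta}\|\nu_{t+v}-\nu_t\|$ tends to zero with $\delta$. Fix a small $\delta$ and put
$$K(u)=f\Big(\frac{u-t}b\Big)-\frac{b^D\int f}{|B(t,\delta)|}1_{B(t,\delta)}(u),\qquad Y=\frac{\Xi_n(K)}m .$$
Then $\int K=0$ and $\int|K|\le Cb^D$. Write
$$\mathbb E[Y\tanh Y]=\frac1m\mathbb E\sum_\alpha K(u_\alpha)\tanh Y^\alpha+\frac1m\mathbb E\sum_\alpha K(u_\alpha)(\tanh Y-\tanh Y^\alpha).$$
In (7) we may replace $\nu_u$ by $\nu_u-\nu_t$, so the first term is at most $C\omega(\delta)$. By (6), the second is at most
$$\frac1{m^2}\,\mathbb E\sum_{\alpha\cap\beta\ne\emptyset}|K(u_\alpha)K(u_\beta)|\le\frac{C_\delta|W_n|}{m^2}\big(b^D+\Omega(Cb)+b^D\Omega(\delta)\big)\to0 .$$
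Since $|y|\le\varepsilon+y\tanh y/\tanh\varepsilon$ for every $\varepsilon>0$, we get $\lim_{\delta\downarrow0}\limsup_n\mathbb E|Y|=0$.

For fixed $\delta$, the mean ergodic theorem gives $\Xi_n(1_{B(t,\delta)})/|W_n|\to\int_{B(t,\delta)}\mu$ in $L^1$. The claim follows because $\mu$ is continuous at $t$. □

### 4.2 Central limit theorems

Assume that $b_n^{D+2s}|W_n|\to0$. Choose any $M=M_n\to\infty$ with
$$\sqrt m\,(Mb)^s\to0 .\tag{8}$$
Fix a smooth compactly supported function $\chi$ on $\mathbb R^D$ such that $\int\chi p=p(o)$ for all polynomials $p$ of degree less than $s$. Let $\tilde\mu_n$ be the estimator with bandwidth $b$ and the wider kernel $\tilde k=k*\big(M^{-D}\chi(\cdot/M)\big)$. Put
$$S_n=\big(\sqrt m\,(\hat\mu_n(t_i)-\tilde\mu_n(t_i))\big)_{i=1}^q,\qquad R_n=\big(\sqrt m\,(\tilde\mu_n(t_i)-\mathbb E\tilde\mu_n(t_i))\big)_{i=1}^q,$$
and let $\Delta_n=(\Delta_n(t_i))_{i=1}^q$ and $\Sigma=\operatorname{diag}(\sigma^2(t_i))$.

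**Theorem 4.2.** *Let $\Psi$ be ergodic and let $t_1,\dots,t_q\in U$ be distinct. Assume **P**$(t_i,s)$ for each $i$, **O**$(t_1,\dots,t_q)$, **Wbk** and $b_n^{D+2s}|W_n|\to0$. Then, for all $\theta,\eta\in\mathbb R^q$,*
$$\mathbb Ee^{\mathrm i\langle\theta,S_n\rangle+\mathrm i\langle\eta,R_n\rangle}-e^{-\langle\theta,\Sigma\theta\rangle/2}\,\mathbb Ee^{\mathrm i\langle\eta,R_n\rangle}\to0 .\tag{9}$$
*In particular $S_n\xrightarrow{d}\mathcal N(0,\Sigma)$. Moreover:*

*(a) Every subsequential limit law of $\Delta_n$ is the convolution of $\mathcal N(0,\Sigma)$ with a probability measure.*

*(b) $\Delta_n\xrightarrow{d}\mathcal N(0,\Sigma)$ if and only if $R_n\to0$ in probability.*

*(c) We always have $\liminf_n\operatorname{Var}\Delta_n(t_i)\ge\sigma^2(t_i)$. If $\operatorname{Var}\Delta_n(t_i)\to\sigma^2(t_i)$ for every $i$, then $\Delta_n\xrightarrow{d}\mathcal N(0,\Sigma)$.*

*Proof.* For $\tau\in[0,1]$ put
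$$K(u)=\sum_i\theta_i(k-\tilde k)\Big(\frac{u-t_i}b\Big),\qquad K_\tau(u)=\tau K(u)+\sum_i\eta_i\tilde k\Big(\frac{u-t_i}b\Big).$$
Then $X=\tau\langle\theta,S_n\rangle+\langle\eta,R_n\rangle$ differs from $m^{-1/2}\Xi_n(K_\tau)$ by a constant. We have
$$|K|+|K_\tau|\le C\big(1_{N(Cb)}+M^{-D}1_{N(CMb)}\big),\tag{10}$$
and $Mb\to0$ by (8). The function $\varphi_n(\tau)=\mathbb Ee^{\mathrm iX}$ satisfies
$$\varphi_n'(\tau)=\frac{\mathrm i}{\sqrt m}\mathbb E\sum_\alpha K(u_\alpha)e^{\mathrm iX^\alpha}+\frac{\mathrm i}{\sqrt m}\mathbb E\sum_\alpha K(u_\alpha)\big(e^{\mathrm iX}-e^{\mathrm iX^\alpha}\big).\tag{11}$$
All estimates below are uniform in $\tau$.

The function $k-\tilde k$ annihilates polynomials of degree less than $s$. In (7) we may therefore subtract from $\nu_u$, near each $t_i$, the polynomial given by **P**$(t_i,s)$. The first term of (11) is thus bounded by
$$Cm^{-1/2}|W_n|\,b^D(Mb)^s=C\sqrt m\,(Mb)^s\to0 .$$
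The same estimate with $F=1$ shows that $\mathbb ES_n\to0$.

For the second term, (6) gives
$$\Big|e^{\mathrm iX}-e^{\mathrm iX^\alpha}-\frac{\mathrm iK_\tau(u_\alpha)}{\sqrt m}e^{\mathrm iX}\Big|\le\frac Cm+\frac1{\sqrt m}\sum_{\beta\ne\alpha,\ \beta\cap\alpha\neq\emptyset}|K_\tau(u_\beta)| .$$
By (10) and Condition **O**, the right side contributes to (11) at most
$$Cm^{-1/2}+Cb^{-D}\big(\Omega(Cb)+M^{-D}\Omega(CMb)\big)\to0 .$$
Hence $\varphi_n'(\tau)=-\mathbb E[e^{\mathrm iX}\,\Xi_n(KK_\tau)/m]+o(1)$.

The function $KK_\tau$ differs from $\tau\sum_i\theta_i^2k^2((\cdot-t_i)/b)$ by $O(b^DM^{-D})$ in $L^1(du)$, and $\mu$ is bounded near the $t_i$. By Proposition 4.1, $\Xi_n(KK_\tau)/m\to\tau\langle\theta,\Sigma\theta\rangle$ in $L^1$. Therefore
$$\varphi_n'(\tau)=-\tau\langle\theta,\Sigma\theta\rangle\varphi_n(\tau)+o(1).$$
Multiplying by $e^{\tau^2\langle\theta,\Sigma\theta\rangle/2}$ and integrating over $[0,1]$ proves (9).

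Since $\Delta_n=S_n+R_n-\mathbb ES_n$, the choice $\eta=\theta$ gives
$$\mathbb Ee^{\mathrm i\langle\theta,\Delta_n\rangle}=e^{-\langle\theta,\Sigma\theta\rangle/2}\,\mathbb Ee^{\mathrm i\langle\theta,R_n\rangle}+o(1).$$
Lévy's continuity theorem now yields (a) and (b).

For (c), take a subsequence along which $\operatorname{Var}\Delta_n(t_i)$ tends to a finite number $V$. Along a further subsequence, $\Delta_n(t_i)$ converges in distribution to $\mathcal N(0,\sigma^2(t_i))*\Gamma$, where $\Gamma$ is the limit law of the $i$th coordinate of $R_n$. Fatou's lemma gives
$$\sigma^2(t_i)+\int x^2\,\Gamma(dx)\le V .$$
This proves the lower bound, and it forces $\Gamma=\delta_0$ when $V=\sigma^2(t_i)$. Now apply (b). □

For $\ell=2$, the variance formula in (c) is proved in [12, Theorem 3.2] under assumptions on cumulants up to order four. The next corollary gives a sufficient condition that allows long-range dependence. Put
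$$J_n=\sup_{\alpha,\beta}\int_{W_n-W_n}\big|\rho_{2\ell}(\alpha,\beta+w)-\rho_\ell(\alpha)\rho_\ell(\beta)\big|\,dw,$$
where $\alpha$ and $\beta$ run over all $\ell$-point sets with label in $U$ and anchor $o$.

**Corollary 4.3.** *Under the assumptions of Theorem 4.2, suppose that $\rho_{2\ell}$ exists and $b_n^DJ_n\to0$. Then $\Delta_n\xrightarrow{d}\mathcal N(0,\Sigma)$. If moreover all $\mu(t_i)>0$ and $\int kp=p(o)$ for all polynomials $p$ of degree less than $s$, then*
$$\frac{4m_n}{\|k\|^2}\sum_{i=1}^q\Big(\sqrt{\hat\mu_n(t_i)^+}-\sqrt{\mu(t_i)}\Big)^2\xrightarrow{d}\chi_q^2 .$$

*Proof.* In $\operatorname{Var}\Delta_n(t_i)$, the terms with $\alpha=\beta$ converge to $\sigma^2(t_i)$. Distinct intersecting motifs contribute at most $Cb^{-D}\Omega(Cb)\to0$. Disjoint motifs, together with the squared mean, contribute at most $Cm^{-1}|W_n|b^{2D}J_n=Cb^DJ_n\to0$ in absolute value. So Theorem 4.2(c) applies.

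Under the condition on $k$, the bias is $O(b^s)=o(m^{-1/2})$. The delta method gives the last assertion. □

For $s=2$ every symmetric kernel is admissible, and the $\chi^2$-test needs only $b_n^{D+4}|W_n|\to0$. If **P** holds for all $s$ and $J_n$ is bounded, the CLT for $\Delta_n$ holds for all $b_n=|W_n|^{-\gamma}$ with $0<\gamma<1/D$.

### 4.3 Sharpness of the bandwidth condition

Although $\Delta_n$ is centred at its mean, the undersmoothing condition cannot be weakened.

**Theorem 4.4.** *Consider case (A) with $\ell=2$. Let $t\ne o$, $s>0$ and an integer $p\ge4$ be given. Assume **Wbk** with $W_n=[0,l_n]^d$ and $\limsup_nb_n^{d+2s}|W_n|>0$. There is an ergodic PP with the following properties.*

*(a) It satisfies **P**$(t,s)$ and **O**$(t)$.*

*(b) Its product densities up to order $p$ are bounded and equal to those of a PP with finite range of dependence.*

*(c) $\operatorname{Var}\Delta_n(t)\to\sigma^2(t)>0$, but $\Delta_n(t)$ does not converge in distribution to $\mathcal N(0,\sigma^2(t))$.*

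*Proof.* We may assume that $p$ is odd.

*Tilted Poisson laws.* Let $Z$ be standard normal. Choose smooth compactly supported $\psi_0,\dots,\psi_{p+1}$ with $\mathbb E[\psi_i(Z)Z^j]=\delta_{ij}$ for $0\le i,j\le p+1$. For large $a$ put
$$\phi_a(N)=1+\varepsilon\Big(\psi_{p+1}-\sum_{i=0}^pc_i(a)\psi_i\Big)\Big(\frac{N-a}{\sqrt a}\Big).$$
We determine the $c_i(a)$ by requiring $\phi_a-1$ to be orthogonal to all polynomials of degree at most $p$ under $\operatorname{Poi}(a)$. By the CLT, the matrix of this linear system tends to the identity and its right side tends to zero, so $c_i(a)\to0$.

For a small fixed $\varepsilon>0$ we have $1/2\le\phi_a\le3/2$ and
$$|\phi_a(N+1)/\phi_a(N)-1|\le Ca^{-1/2}.\tag{12}$$
The law $\phi_a\cdot\operatorname{Poi}(a)$ has the same first $p$ moments as $\operatorname{Poi}(a)$.

*The process.* Let $U=B(t,|t|/4)$. Let $\Theta$ be a Matérn hard-core process with intensity $\lambda_0$ and hard-core distance $5|t|$. Given $\Theta$, take a Poisson process on $\Theta\times U$ whose intensity is counting measure times Lebesgue measure. For each of its points $(x,u)$, add the point $x+u$ to $\Theta$. The resulting PP has finite range of dependence and bounded product densities, and its motifs are exactly the pairs $(x,x+u)$.

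Choose a closed ball $A\not\ni o$ with $\int_Ak\ne0$. Choose $n_1<n_2<\dots$ with $m_{n_j}b_{n_j}^{2s}\ge c$, and put $A_j=t+b_{n_j}A$. We take the $n_j$ so large and so sparse that:

* the $A_j$ are disjoint subsets of $U$;
* the support of $k((\cdot-t)/b_{n_j})$ misses $A_1,\dots,A_{j-1}$;
* $|W_{n_j}|\sum_{i>j}|A_i|\to0$.

For each $j$, take an independent unit rate Poisson–Voronoi tessellation and dilate it by $l_{n_j}$. In each cell $V$ with $a:=\Theta(V)|A_j|\ge m_{n_j}$, tilt the Poisson process on $(\Theta\cap V)\times A_j$ by $\phi_a$ of its number of points. Do this independently for all cells and all $j$, and call the resulting PP $\Psi$. It is an equivariant function of independent marked Poisson processes, hence ergodic.

The tilts preserve factorial moment measures up to order $p$. This gives (b), Condition **O**$(t)$, and $\operatorname{Var}\Delta_n(t)=\lambda_0\|k\|^2+O(b^d)$.

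Given $\Theta$ and the tessellations, the pairs $(x,u)$ have a Papangelou intensity $\kappa(x,u)$. It equals the ratio in (12) on tilted blocks and equals one elsewhere. Thus
$$\mathbb E\sum_\alpha F(w_\alpha,u_\alpha,\Psi\setminus\alpha)=\mathbb E\sum_{x\in\Theta}\int_U\kappa(x,u)F(x,u,\Psi\setminus\{x\})\,du .$$
For $u\in A_j$ we have $|\kappa-1|\le Cm_{n_j}^{-1/2}\le Cb_{n_j}^s\le C|u-t|^s$. So $\|\nu_u-\nu_t\|\le C|u-t|^s$, which is **P**$(t,s)$.

*The limit along $(n_j)$.* At $n=n_j$, the tilts with $i\ne j$ change the law of $\Delta_n(t)$ by $o(1)$ in total variation. Condition on the $j$th tessellation before dilation. Let $V_1,\dots,V_r$ be its cells that meet $[0,1]^d$ and satisfy $\lambda_0|A||V_i|>1$. With probability tending to one, their dilates are exactly the tilted cells that meet $W_n$.

Without the tilt, $\Delta_n(t)$ and the standardized counts in these blocks converge jointly to a Gaussian vector $(\Delta,Z_1,\dots,Z_r)$. This is the CLT for Poisson integrals given $\Theta$, since the conditional mean of $\Delta_n(t)$ is $O_P(b^{d/2})$. The $Z_i$ are independent standard normal variables, and
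$$\Delta=\sum_i\beta_iZ_i+Z_0,\qquad\beta_i=|V_i\cap[0,1]^d|\,\Big(\frac{\lambda_0}{|A||V_i|}\Big)^{1/2}\int_Ak,$$
with $Z_0$ Gaussian and independent of the others.

The tilt multiplies the limit law by $\prod_i(1+\varepsilon\psi_{p+1}(Z_i))$. The $Z_i$ stay independent and keep their first $p$ cumulants, while their cumulant of order $p+1$ becomes $\varepsilon$. So the moment of $\Delta$ of even order $p+1$ exceeds the Gaussian value by $\varepsilon\sum_i\beta_i^{p+1}$. This is nonnegative, and it is positive with positive probability. Averaging over the tessellation shows that the limit law is not $\mathcal N(0,\sigma^2(t))$. □

## 5 Simultaneous confidence bands for the pair correlation function

In this section we consider case (B) and write $v=|W_n|$. Let $I\subset U$ be a compact interval of positive length on which $\mu>0$. Put
$$T_n=\sup_{r\in I}\frac{|\Delta_n(r)|}{\sigma(r)},\qquad a_n=\sqrt{2\log(|I|/b_n)},\qquad y_n(x)=a_n+\frac1{a_n}\Big(x+\log\frac{\|k'\|}{2\pi\|k\|}\Big).$$

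**Theorem 5.1.** *Suppose that each $\rho_j$ is bounded, that $\sup_nJ_n<\infty$, and that $u\mapsto\nu_u$ is $s$ times continuously differentiable on $U$ in total variation, where $s\ge3$. Assume **Wbk** with a Lipschitz kernel and $b_n=v^{-\gamma}$, $1/s<\gamma<1/2$. Then*
$$\mathbb P(T_n\le y_n(x))\to\exp(-2e^{-x}),\qquad x\in\mathbb R .$$

*Proof.* We call a quantity *negligible* if its $L^1$-norm is $O(v^{-c})$ for some $c>0$.

*Step 1: elementary bounds.* As in Corollary 4.3, $\operatorname{Var}\Xi_n(1_A)\le Cv|A|$ for intervals $A\subset U$. At each level of the dyadic subdivision of $U$, the largest centred count therefore has $L^2$-norm at most $C\sqrt v$. Sum over $\lceil\log_2v\rceil$ levels and use monotonicity inside the finest intervals. This shows that the supremum $Z_n$ of the absolute centred distribution function of $\Xi_n$ has $L^2$-norm at most $C\sqrt v\log v$. For continuous $f$ with compact support in $U$, integration by parts gives
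$$|\Xi_n(f)-\mathbb E\,\Xi_n(f)|\le Z_n\operatorname{TV}(f).\tag{13}$$

Next divide $U$ into intervals of length at most $b$, all but one of length exactly $b$. Define:

* $N^{(0)}$, the largest number of motifs in $\mathcal M_n$ meeting a single motif;
* $N^{(1)}$, the largest number of labels in one interval;
* $N^{(2)}$, the largest number, over pairs of intervals, of pairs of distinct intersecting motifs with labels in these intervals.

For all $p\in\mathbb N$ and $\varepsilon>0$,
$$\|N^{(0)}\|_{L^p}\le Cv^\varepsilon,\qquad\|N^{(1)}\|_{L^p}\le Cv^{1+\varepsilon}b,\qquad\|N^{(2)}\|_{L^p}\le Cv^{1+\varepsilon}b^2 .\tag{14}$$
Indeed, counts in unit cubes have all moments. For the other two bounds, expand the $p$th power of a single count and group its factors into components connected by shared points. Since the product densities are bounded, each component contributes at most $Cvb$ or $Cvb^2$, respectively, and $vb^2\ge1$. The maxima run over polynomially many counts, so taking $p$ large gives (14).

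*Step 2: removing a smoother estimator.* Choose $h=v^{-\beta}$ with
$$\frac{1-\gamma}{2(s-1)}<\beta<\frac\gamma2,$$
which is possible because $\gamma>1/s$. Let $(r_j)$ be an equally spaced grid in $I$ with mesh of order $v^{-2}$. With $\chi$ as in Section 4.2, put
$$k_j(u)=\frac{k((u-r_j)/b)}{\sigma(r_j)},\qquad\tilde k_j=k_j*\big(h^{-1}\chi(\cdot/h)\big),\qquad K_j=k_j-\tilde k_j,\qquad S_j=\frac{\Xi_n(K_j)}{\sqrt m}.$$

The function $K_j$ annihilates polynomials of degree less than $s$. Hence $K_j=G_j^{(s)}$, where $G_j$ is supported within distance $Ch$ of $r_j$ and $|G_j|\le Cbh^{s-1}$. Let $F_j$ be functions of the configuration with $\sum_j|F_j|\le1$. Integrating by parts $s$ times in (7) gives
$$\frac1{\sqrt m}\Big|\sum_j\mathbb E\sum_\alpha K_j(u_\alpha)F_j^\alpha\Big|=\frac1{\sqrt m}\Big|\int_{W_n}\!\int\nu_u^{(s)}\Big(\sum_jG_j(u)F_j(\cdot+w)\Big)du\,dw\Big|\le C\sqrt m\,h^{s-1}.\tag{15}$$
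This is negligible. In particular, so is $\max_j|\mathbb ES_j|$.

The supremum and the total variation of $\tilde k_j$ are $O(b/h)$. By (13), $\max_jm^{-1/2}|\Xi_n(\tilde k_j)-\mathbb E\,\Xi_n(\tilde k_j)|$ has $L^1$-norm $O(\sqrt b\,h^{-1}\log v)$, which is negligible. The error from restricting $r$ to the grid is negligible because $k$ is Lipschitz. Thus $T_n-\max_j|S_j|$ is negligible.

*Step 3: the covariance.* Define
$$\Gamma_{jl}=\frac1m\sum_{\alpha\cap\beta\ne\emptyset}K_j(u_\alpha)K_l(u_\beta),\qquad\Sigma_{jl}=\frac1{\|k\|^2}\int k(y)\,k\Big(y+\frac{r_j-r_l}b\Big)dy .$$
The terms with $\alpha=\beta$ sum to $\Xi_n(K_jK_l)/m$, whose mean is $\Sigma_{jl}+O(b/h)$. By (13), this sum deviates from its mean by at most $CZ_n/m$, which is negligible because $\gamma<1/2$.

The suprema of $|K_j|$ over the intervals of Step 1 have a bounded sum. So the terms with $\alpha\ne\beta$ contribute at most $CN^{(2)}/m$. By (14), $\max_{j,l}|\Gamma_{jl}-\Sigma_{jl}|$ is negligible.

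*Step 4: Gaussian comparison.* Let $Y\sim\mathcal N(0,(\Sigma_{jl}))$ be independent of $\Psi$. Following [6], put $\theta=\log^2v$ and, for $y\in\mathbb R$,
$$\Phi(x)=\theta^{-1}\log\sum_j2\cosh(\theta x_j),\qquad f(x)=\zeta\big((\Phi(x)-y)\log v\big).$$
Here $\zeta$ is a smooth nonincreasing function that equals one on $(-\infty,0]$ and zero on $[1,\infty)$. We have $0\le\Phi(x)-\max_j|x_j|\le C/\log v$.

The derivatives of $\Phi$ are polynomials in the weights $e^{\pm\theta x_j}/\sum_l2\cosh(\theta x_l)$. These weights sum to one, and they change by a factor of at most $e^2$ when $x$ moves by $1/\theta$ in the maximum norm. Consequently, for $i=1,2,3$ and uniformly in $x$ and $y$,
$$\sum_{j_1,\dots,j_i}\ \sup_{|x'-x|_\infty\le1/\theta}|\partial_{j_1\dots j_i}f(x')|\le C\log^5v .\tag{16}$$

Let $S(\tau)=\sqrt\tau S+\sqrt{1-\tau}\,Y$. Gaussian integration by parts gives
$$\mathbb Ef(S)-\mathbb Ef(Y)=\frac12\int_0^1\mathbb E\Big[\frac1{\sqrt{\tau m}}\sum_{j,\alpha}K_j(u_\alpha)\,\partial_jf(S(\tau))-\sum_{j,l}\Sigma_{jl}\,\partial_{jl}f(S(\tau))\Big]d\tau .$$
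By (15) and (16), applied for fixed $Y$, we may replace $\partial_jf(S(\tau))$ by $\partial_jf(S(\tau))-\partial_jf(S^\alpha(\tau))$ at negligible cost.

Expand this difference at $S(\tau)$, using (6). The linear terms sum to $\sum_{j,l}\Gamma_{jl}\partial_{jl}f(S(\tau))$. By Step 3 and (16), they cancel the second sum up to a negligible error.

For the remainder, note that $|S-S^\alpha|_\infty\le CN^{(0)}/\sqrt m$. On the event that this bound is at most $1/\theta$, (16) bounds the sum of the remainders by
$$C\,m^{-3/2}N^{(1)}(N^{(0)})^2\log^5v,$$
which is negligible by (14). By (14) the complementary event has probability $O(v^{-p})$ for every $p$. On it, the remainders are bounded by a fixed polynomial in $v$, $N^{(0)}$ and $N^{(1)}$, so their contribution is negligible too. Thus $\mathbb Ef(S)-\mathbb Ef(Y)\to0$ uniformly in $y$.

It follows that $\mathbb P(T_n\le y)$ lies, up to $o(1)$, between the two probabilities $\mathbb P(\max_j|Y_j|\le y\pm C/\log v)$.

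*Step 5: the Gaussian maximum.* The vector $Y$ consists of the values at the points $r_j/b$ of a stationary Gaussian process. Its covariance function has compact support and equals $1-\frac12\|k'\|^2\|k\|^{-2}x^2+o(x^2)$ near zero. By Dudley's bound, the maximum of its absolute value over the grid differs negligibly from its maximum $Y^*$ over $I/b$.

For such a process, $\mathbb P(Y^*\le y_n(x))\to\exp(-2e^{-x})$, see [1, Theorem A1 and Corollary A1]. Since $a_n/\log v\to0$, the theorem follows. □

**Corollary 5.2.** *In Theorem 5.1, let $k$ be symmetric and $\gamma>1/5$. Then*
$$\mathbb P\Big(\big|\sqrt{\hat g_n(r)^+}-\lambda\sqrt{g(r)}\big|\le\frac{\|k\|\,y_n(x)}{\sqrt{2d\omega_dr^{d-1}b_n|W_n|}}\ \text{ for all }r\in I\Big)\to\exp(-2e^{-x}).$$

*Proof.* The bias is $O(b^2)$ uniformly on $I$, and $a_n\sqrt m\,b^2\to0$. Also $\sup_I|\hat\mu_n-\mu|=O_P(a_n/\sqrt m)$. Hence
$$\frac{2\sqrt m}{\|k\|}\sup_I\big|\sqrt{\hat\mu_n^+}-\sqrt\mu\big|=T_n+o_P(1/a_n),$$
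and the claim follows from the definition of $\hat g_n$. □

## Appendix: Point processes with smooth Palm measures

For $x=(x_1,\dots,x_\ell)$, let $\mathcal C_x$ be $\rho_\ell(x)$ times the reduced Palm distribution at $x$. Then $\nu_u=\mathcal C_{(o,u)}$ in case (A). In case (B), $\nu_r=\frac12r^{d-1}\int\mathcal C_{(-re/2,\,re/2)}\,de$, with integration over the unit sphere.

If $x\mapsto\mathcal C_x$ is of class $C^s$ in total variation, then so is $u\mapsto\nu_u$, and **P**$(t,s)$ holds at every $t$.

**Proposition.** *Let $s\ge1$ be an integer. For each of the following stationary PPs, $x\mapsto\mathcal C_x$ is of class $C^s$ and every $\rho_j$ is bounded.*

*(a) Cox processes whose intensity $\Lambda$ has $C^s$ paths, with a $C^s$-norm on the unit cube that has all moments.*

*(b) Gibbs processes that satisfy the Ruelle bound and have a pair potential $\phi$ for which $e^{-\phi}-1$ is of class $C^s$ and, with its derivatives up to order $s$, is $O(|y|^{-d-\varepsilon})$ at infinity.*

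*(c) Determinantal processes with kernel $\kappa(x-y)=\int e^{2\pi\mathrm i\langle x-y,\xi\rangle}S(\xi)\,d\xi$, where $0\le S\le1$ and $\int|\xi|^{2s}S(\xi)\,d\xi<\infty$. For these, $J_n$ is also bounded.*

*(d) Any PP $\Psi_0$ with all moments finite, after independent displacement of its points according to a compactly supported $C^s$ density $f$.*

*Proof.* (a) We have $\mathcal C_x(F)=\mathbb E[\Lambda(x_1)\cdots\Lambda(x_\ell)F(\Psi)]$, and dominated convergence applies.

(b) With activity $z$, the Georgii–Nguyen–Zessin formula shows that $\mathcal C_x$ has the $P$-density
$$z^\ell\prod_{i<j}e^{-\phi(x_i-x_j)}\prod_{y\in\Psi}\prod_ie^{-\phi(x_i-y)} .$$
On a compact set of arguments, its $C^s$-norm is at most $C\prod_{y\in\Psi}(1+C(1+|y|)^{-d-\varepsilon})$. This product has finite mean by the Ruelle bound.

(c) In a cube $Q$, the process is a mixture of projection processes [14]. They are built from the eigenfunctions $\varphi_i$, $i\in J$, of $\kappa$ on $Q$, where the random set $J$ contains each index independently with probability equal to its eigenvalue.

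For $\psi\in Q^{\#J-\ell}$ let $\Phi_x(J,\psi)=\det[\varphi_i(y)]_{i\in J,\,y\in(x,\psi)}$. We regard $\Phi_x$ as an element of $L^2$ of the measure $\mathbb P(dJ)\,d\psi/(\#J-\ell)!$. The marginal of $\mathcal C_x$ on configurations in $Q$ is the image of the density $|\Phi_x|^2$. Laplace expansion and the Cauchy–Binet formula give
$$\langle\Phi_x,\Phi_{x'}\rangle=\det[\kappa(x_i-x'_j)]_{i,j\le\ell}.$$
This is also the Gram function of $e_{x_1}\wedge\dots\wedge e_{x_\ell}$, where $e_y(\xi)=e^{2\pi\mathrm i\langle y,\xi\rangle}\sqrt{S(\xi)}$. The map $y\mapsto e_y$ is of class $C^s$ into $L^2$, and $\Phi_x$ is an isometric image of the wedge product.

Hence $x\mapsto|\Phi_x|^2$ is of class $C^s$ into $L^1$, with bounds and moduli of continuity for the derivatives that do not depend on $Q$. The total variation norm is the supremum of the norms of these marginals, so $x\mapsto\mathcal C_x$ is of class $C^s$.

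Hadamard's inequality bounds $\rho_j$. Every term of $\rho_{2\ell}-\rho_\ell\rho_\ell$ contains at least two factors $\kappa$ linking the two groups of points. Since $\kappa\in L^2\cap L^\infty$, $J_n$ is bounded.

(d) We have $\mathcal C_x(F)=\mathbb E\sum\prod_if(x_i-y_i)F(\Psi^y)$. The sum runs over tuples $y$ of distinct points of $\Psi_0$, and $\Psi^y$ consists of the other displaced points. Dominated convergence applies again. □

Part (b) includes the tempered Lennard-Jones Gibbs measures in dimension $d\le5$ at every temperature and activity [17]. So Theorem 4.2 holds in each of their ergodic phases, although we do not verify there that $R_n\to0$.

The processes in (c) are ergodic [20]. Thus Corollary 4.3 and, for $s\ge3$, Theorem 5.1 apply to them with no additional assumption on the decay of the kernel.

For hard-core and Strauss processes, the inequality $|\prod a_i-\prod a_i'|\le\sum|a_i-a_i'|$ for factors in $[0,1]$ shows that the density in (b) is Lipschitz in $L^1(P)$ away from the jumps of its first product. This gives **P**$(t,1)$ at every activity, provided that no distance within a motif with label $t$ equals the interaction radius.
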